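\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sD}{\mathcal{D}_\epsilon}
\newcommand{\bW}{\bar W}
\newcommand{\cAi}{c_{\rm Ai}}

\begin{document}
\title{The Delay Region of Instantaneous-Interference-Limited CR Networks Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which average delays can be guaranteed to the secondary users (SUs) of a cognitive radio uplink that operates near capacity under an instantaneous interference constraint. The number of SUs is fixed, arrivals are Poisson, packets may be split across slots, and the direct channels undergo Rayleigh fading that is independent across slots and SUs. As the load $1-\epsilon$ tends to one, we identify the delay vectors achievable by causal policies up to a factor $1+o(1)$ in every coordinate, however unequal the coordinates are. The region is given by one nonlinear inequality, which takes the place of the linear conservation laws of the multi-class M/G/1 queue. The inequality involves the value of a Brownian control problem and a universal function of one variable, defined by a R\'enyi divergence of order $3/2$. In particular, the least delay that one SU can obtain while the others have finite delays is asymptotic to $c/\sqrt\epsilon$, with an explicit constant that involves the first zero of the Airy function. The region is attained by weighted-rate schedulers designed from the channel statistics. The characterization holds for every single-hop network with Poisson arrivals and i.i.d.\ light-tailed rates whose capacity region is smooth and positively curved at the operating point.
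\end{abstract}

\section{Introduction}

Underlay cognitive radio (CR) lets secondary users (SUs) reuse a licensed band as long as the power reaching the primary user (PU) stays below a threshold. The rate of an SU therefore depends on two fading gains, and SUs near the PU are at a disadvantage. When some SUs carry real-time traffic, the base station (BS) needs to know which combinations of average delays it can promise, and what a promise to one SU costs the others.

Without fading the answer is classical. The delays of a multi-class M/G/1 queue obey linear conservation laws \cite{Kleinrock}, and the efficient delay vectors form a polytope whose vertices are the priority lists \cite{CM}. Li and Neely \cite{LN} optimize over this polytope online. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} pose the problem for the CR uplink and apply the same method. However, a priority list selects the SU without looking at the current gains, and such a rule is unstable near capacity (Section \ref{Prob}). The delay region of a fading channel must therefore be a different set.

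Less is known about schedulers that use the gains. An optimal policy is known for symmetric on-off channels \cite{TE}, and order bounds are known more generally \cite{NeelyMW}. At load $1-\epsilon$ with $\epsilon\to0$, several policies minimize the total workload when there are finitely many channel states \cite{Stolyar,SSS,ES}; see also \cite{XSRG} for recent heavy-traffic work. Workload limits resolve delays only on the scale $1/\epsilon$, on which the delay of every strongly favored user is zero. For polyhedral capacity regions, logarithmic safety stocks are known to suffice under resource pooling conditions \cite{BW,Meyn}.

The closest results are the square-root laws of Berry and Gallager \cite{BG} and of Neely \cite{NeelyED}. They show that coming within $\delta$ of the minimum average power requires a delay of order at least $\delta^{-1/2}$, and \cite{NeelyED} matches this bound for several users up to a logarithmic factor. The underlying idea, that steering a queue has a quadratic cost, is also our starting point. Those results concern the order of one aggregate delay. To our knowledge, the region of individual delays has not been determined for continuous fading, even for two users near capacity.

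This paper determines the region for a fixed number of users as $\epsilon\to0$, under the model and the curvature assumption of Section \ref{Model}. It contributes: i) one inequality that describes the achievable delay vectors up to a factor $1+o(1)$ in every coordinate, with a converse for all causal policies; ii) a scheduling algorithm that attains this region; and iii) the exact asymptotic delay floor of a single SU, and the exact price the other SUs pay as it is approached.

We use occupation measures and two-scale averaging as in \cite{Stock,Kurtz}. Our workload identity is a form of the decompositions in \cite{FC,BoxG}, and the workload is steered as in Brownian drift control \cite{AHS}. The diffusion that turns out to be optimal for one favored queue is that of Ferrari and Spohn \cite{FS}.

Section \ref{Model} gives the model and Section \ref{Prob} the problem. Section \ref{Main} presents the region, the algorithm and the main theorem. Section \ref{Closed} derives closed-form consequences, and Section \ref{Conc} concludes. The longer proofs are in the appendices.

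\section{Network Model}\label{Model}

A BS serves the SUs in $\sN=\{1,\dots,N\}$, where $N\ge2$ is fixed. We write $|\cdot|$ for the $\ell_1$ norm and $\one$ for the all-ones vector. Inequalities between vectors hold coordinatewise. For $S\subseteq\sN$, a subscript $S$ selects a subvector or a principal submatrix.

\subsection{Channel and Interference Model}

In slot $t$, SU $i$ has power gain $\gamma_i(t)$ to the BS and $g_i(t)$ to the PU. The gain $\gamma_i(t)$ is exponential with mean $\bar\gamma_i$, while $g_i(t)$ may have any distribution. All gains are independent, their distributions do not change over time, and the BS learns them when the slot begins.

One SU transmits per slot, with power at most $P_i(t)=\min(I_{\rm inst}/g_i(t),P_{\max})$. It can send up to
\[
R_i(t)=T_{\rm s}B_{\rm w}\log\big(1+P_i(t)\gamma_i(t)\big)
\]
packets, where $T_{\rm s}$ is the slot length and $B_{\rm w}$ the bandwidth. As in \cite{ET}, this amount is not rounded, so packets may be split. We call this model the \emph{Rayleigh uplink}. Its set of possible service vectors in slot $t$ is $\sR(t)=\bigcup_i\{ae_i:0\le a\le R_i(t)\}$, where $e_i$ is the $i$th unit vector.

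The analysis allows $\sR(t)$ to be any i.i.d.\ sequence of nonempty compact subsets of $[0,\infty)^N$ that are closed under decreasing coordinates, subject to Assumption \ref{A1} below.

\subsection{Queuing Model}

The arrivals $A_i(t)$ are Poisson with mean $\lambda_i$, independent of each other and of the channels. A \emph{policy} chooses $\mu(t)\in\sR(t)$ from the past, the current set $\sR(t)$ and private randomness. The queues start empty and satisfy
\[
Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t),\qquad D_i(t)=\min(Q_i(t),\mu_i(t)).
\]
Following Little's law, we define the average delay of SU $i$, in slots, as
\[
\bW_i=\limsup_{T\to\infty}\frac1{\lambda_iT}\sum_{t<T}\E Q_i(t).
\]

\subsection{Load and Workload}

The support function of the capacity region is $\Phi(y)=\E\max_{\mu\in\sR(t)}y\cdot\mu$. Fix $w\in(0,\infty)^N$, scaled so that $\Phi(w)=1$.

\begin{asm}\label{A1}
The variable $\max_{\mu\in\sR(t)}|\mu|$ has a finite exponential moment. The function $\Phi$ is twice continuously differentiable near $w$, the vector $r=\nabla\Phi(w)$ is positive, and $\nabla^2\Phi(w)$ has rank $N-1$.
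\end{asm}

Thus $r$ is a boundary point of the capacity region at which the boundary is smooth and positively curved. We take $\lambda=(1-\epsilon)r$.

From now on we measure the data of SU $i$ in \emph{workload units}, that is, we multiply it by $w_i$. This applies to $A$, $D$, $\mu$ and $\sR(t)$, and $\Phi$ is redefined accordingly. Put
\[
X_i=w_iQ_i,\qquad V=|X|,\qquad \rho=\nabla\Phi(\one)=(w_ir_i)_{i\in\sN},\qquad H=\nabla^2\Phi(\one).
\]
Then $|\rho|=1$, and the long-run average of $\E X_i(t)$ is $\bar X_i=(1-\epsilon)\rho_i\bW_i$. By convexity and homogeneity, $H$ is positive semidefinite with kernel spanned by $\one$. Hence $H_S$ is positive definite for every nonempty $S\subsetneq\sN$.

For $y$ near $\one$, differentiability of $\Phi$ implies that the maximizer $\mu^y$ of $y\cdot\mu$ over $\sR(t)$ is almost surely unique, and that $\E\mu^y=\nabla\Phi(y)$. Put
\[
M=|\mu^{\one}|,\qquad \Sigma=\diag(w_i\rho_i)+\operatorname{Cov}(\mu^{\one}),\qquad \sigma^2=\one^T\Sigma\one .
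\]
Here $M$ is the largest amount of work that a slot can serve, and $\E M=1$. The positive definite matrix $\Sigma$ is the covariance of $A-\mu^{\one}$ at $\epsilon=0$.

\begin{lma}\label{Ray}
The Rayleigh uplink satisfies Assumption \ref{A1} for every $w>0$. If $f_i$ and $G_i$ are the density and the distribution function of $w_iR_i$, then for $i\ne j$
\begin{equation}\label{Hij}
H_{ij}=-\int_0^\infty x^2f_i(x)f_j(x)\prod_{k\ne i,j}G_k(x)\,dx,\qquad H_{ii}=-\sum_{k\neq i}H_{ik},\qquad \Sigma_{ij}=-\rho_i\rho_j .
\end{equation}
\end{lma}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

\section{Problem Statement}\label{Prob}

Given delay bounds $d_i$ and convex increasing costs $h_i$, the problem of \cite{ET}, taken over all policies, is
\begin{equation}\label{P}
\text{minimize}\ \sum_{i=1}^Nh_i(\bW_i)\qquad\text{subject to}\quad \bW_i\le d_i,\quad i\in\sN .
\end{equation}
The interference and power constraints are contained in $\sR(t)$. We call $d\in(0,\infty)^N$ \emph{achievable} if some policy has $\bW\le d$. Solving \eqref{P} for all costs and bounds amounts to finding the set of achievable vectors.

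Priority lists do not suffice. In the Rayleigh uplink, a policy that selects the SU without using the current gains can have finite delays only if $\sum_i\lambda_i/\E R_i\le1$. The conditional probability that SU $i$ has the largest weighted rate is strictly increasing in $R_i$. Hence $r_i$ exceeds $\E R_i$ times the probability of that event, and $\sum_ir_i/\E R_i>1$. All such policies therefore fail for small $\epsilon$.

\section{Delay Region and Proposed Scheduling Algorithm}\label{Main}

\subsection{Satisfying Delay Constraints}

Define the \emph{waste} of a slot as $\Omega=M-|D|\ge0$. Then
\begin{equation}\label{work}
V(t+1)-V(t)=|A(t)|-M(t)+\Omega(t),
\end{equation}
so a policy with finite delays wastes $\epsilon$ per slot on average. Two quantities describe how this budget can be spent.

The first is the cost of keeping queues short. Tilting the weights from $\one$ to $\one+\theta$ changes the mean service by about $H\theta$ and wastes about $\frac12\theta^TH\theta$. Giving the queues in $S$ a drift $b$ thus costs about $\frac12b^TH_S^{-1}b$. Offering service to an empty queue is much more costly, so the drift must also keep the queues away from zero.

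\begin{Def}
Let $\emptyset\ne S\subsetneq\sN$. A \emph{stationary pair} for $S$ is a random vector $(Y,B)\in[0,\infty)^S\times\mathbb R^S$ with $\E|Y|+\E|B|^2<\infty$ and
\begin{equation}\label{pair}
\E\Big[B\cdot\nabla\phi(Y)+\tfrac12\tr\big(\Sigma_S\nabla^2\phi(Y)\big)\Big]=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^S).
\end{equation}
Its \emph{cost} is $\frac12\E[B^TH_S^{-1}B]$. Let $F_S(x)$ be the infimum of the cost over pairs with $\E Y\le x_S$. Put $F_\emptyset=0$ and $F(x)=\max_{S\subsetneq\sN}F_S(x)$.
\end{Def}

Equation \eqref{pair} is the stationarity condition for a Brownian motion with covariance $\Sigma_S$ that the drift $B$ holds in the orthant without reflection.

The second quantity describes how the waste is spread over the levels of the total workload.

\begin{Def}
Let $Z\ge0$ have law $U$, and let $\xi$ be an independent exponential variable of mean one. Let $p$ be the density of $Z+\xi$, and let $\zeta$ be the density of the absolutely continuous part of $U$. With the convention $0/0=0$, put
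\[
J(U)=\int_0^\infty\frac{p(v)^{3/2}}{\zeta(v)^{1/2}}\,dv,\qquad \Psi(z)=\inf\{J(U):\E Z\le z\}.
\]
In particular, $\Psi(z)=\infty$ for $z\le0$.
\end{Def}

The quantity $2\log J(U)$ is the R\'enyi divergence of order $3/2$ of the law of $Z+\xi$ from that of $Z$. The function $\Psi$ does not depend on the network.

\begin{lma}\label{Psi}
On $(0,\infty)$ the function $\Psi$ is convex, continuous and strictly decreasing, and
\[
\Gamma(4/3)^3/z\le\Psi(z)^2\le1+1/z .
\]
Moreover $\Psi>1$, and $\Psi(z)-1=\Theta(z^{-2})$ as $z\to\infty$.
\end{lma}

Let $a_1=-2.338\ldots$ be the first zero of the Airy function, and put $\cAi=2|a_1|^3/27\approx0.947$.

\begin{lma}\label{Flem}
Let $\emptyset\ne S\subsetneq\sN$, and let $\chi_S$ be the largest eigenvalue of $(H_{ij}/\sqrt{H_{ii}H_{jj}})_{i,j\in S}$.
\begin{enumerate}
\item[(a)] $F_S(x)=\infty$ if $x_i=0$ for some $i\in S$. Otherwise
\begin{equation}\label{airy}
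\frac{\cAi}{\chi_S}\sum_{i\in S}\frac{\Sigma_{ii}^2}{H_{ii}x_i^2}\le F_S(x)\le \cAi\sum_{i\in S}\frac{(\Sigma_SH_S^{-1}\Sigma_S)_{ii}}{x_i^2}.
\end{equation}
The two bounds coincide when $S$ has one element.
\item[(b)] On $(0,\infty)^S$, the function $F_S^{-1/2}$ is concave, nondecreasing and homogeneous of degree one.
\item[(c)] Suppose $x^{(k)}\to x\in(0,\infty]^N$, and $S_0=\{i:x_i<\infty\}$ is not all of $\sN$. Then $F_S(x^{(k)})\to F_{S\cap S_0}(x)$ and $F(x^{(k)})\to F_{S_0}(x)$.
\end{enumerate}
\end{lma}
\begin{proof}[Proofs of Lemmas \ref{Psi} and \ref{Flem}]
See Appendix \ref{AppA}.
\end{proof}

Let $\sD$ be the set of all $d\in(0,\infty)^N$ that satisfy
\begin{equation}\label{law}
F(\rho_1d_1,\dots,\rho_Nd_N)\;\Psi\Big(\frac{2\epsilon}{\sigma^2}\sum_{i=1}^N\rho_id_i-1\Big)^{2}\le\epsilon .
\end{equation}
This set is convex, since \eqref{law} bounds the convex function $\Psi$ by the concave function $\sqrt\epsilon\,F^{-1/2}$.

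\subsection{Algorithm}

The algorithm lets one SU $n$ hold almost all of the workload and confines the queues of $S=\sN\setminus\{n\}$. Let $O=(0,\infty)^S$ and
\[
K=1+\tfrac32\max_i\E\big[(A_i+M)^2(1+M)^4\big],
\]
evaluated at $\epsilon=0$. The algorithm has two further inputs.

The first is a \emph{regular drift}: a smooth map $\beta:O\to\mathbb R^S$ with $\beta_i(x)=K/x_i-1$ for all $i$ outside a compact subset of $O$. The diffusion with drift $\beta$ and covariance $\Sigma_S$ has a unique stationary density $m_\beta$ (Appendix \ref{AppC}). Put $\bar x_\beta=\int x\,m_\beta$ and $c_\beta=\frac12\int\beta^TH_S^{-1}\beta\,m_\beta\in(0,\infty)$.

The second is a \emph{profile}: a continuous function $u:[0,\infty)\to(0,\infty)$ that equals a constant $u_0$ for all large arguments. Appendix \ref{AppC} specifies $u_0=u_0(\beta)\in(0,1)$ and an offset $\kappa\ge1$, and shows how to choose $\beta$ and $u$ for a given delay vector.

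\medskip
\noindent{\bf Workload-Adaptive Confinement (WAC) Algorithm.} In every slot:
\begin{enumerate}
\item Compute $v=2\epsilon V/\sigma^2$ and $s=\sqrt{\epsilon\,u(v)/c_\beta}$.
\item Compute the target drift $b=s\,\beta\big(s(X_S+\kappa\one)\big)$.
\item Find $y$ near $\one$ with $y_n=1$ and $\partial_i\Phi(y)=(1-\epsilon)\rho_i-b_i$ for all $i\in S$.
\item Use the service vector $\mu^y$. In the Rayleigh uplink, this schedules the SU with the largest $y_iw_iR_i(t)$ at power $P_i(t)$.
\end{enumerate}

\begin{thm}\label{T1}
Suppose Assumption \ref{A1} holds. For every $\eta>0$ there is an $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0)$ and all $d\in(0,\infty)^N$:
\begin{enumerate}
\item[(i)] If $d$ is achievable, then $(1+\eta)d\in\sD$.
\item[(ii)] If $d\in\sD$, then $(1+\eta)d$ is achievable. It is achieved by drawing, at time zero, one of at most $N$ instances of WAC.
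\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{AppB} for (i) and Appendix \ref{AppC} for (ii).
\end{proof}

The threshold $\epsilon_0$ does not depend on $d$. Theorem \ref{T1} therefore covers vectors whose entries have different orders of magnitude, and it is accurate for the smallest entries as well as the largest.

The theorem also reduces \eqref{P} to a convex program in $N$ variables: minimize $\sum_ih_i(a_i)$ subject to $a\le d$ and $(1+\eta)a\in\sD$. By (i), the value of this program is at most that of \eqref{P}. By (ii), each feasible $a$ yields a policy with $\bW\le(1+\eta)^2a$.

\section{Closed-Form Results}\label{Closed}

We first consider one favored SU. Put
\[
d_i^{\min}=\frac{\Sigma_{ii}}{\rho_i}\sqrt{\frac{\cAi}{H_{ii}\,\epsilon}} .
\]

\begin{cor}\label{C1}
Under Assumption \ref{A1}, the following hold as $\epsilon\to0$.
\begin{enumerate}
\item[(a)] The infimum of $\bW_i$ over policies with all delays finite is $(1+o(1))\,d_i^{\min}$.
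\item[(b)] Fix $\tau>0$ and define $z_\tau$ by $\Psi(z_\tau)=1+\tau$. Subject to $\bW_i\le(1+\tau)d_i^{\min}$, the infimum of $\sum_j\rho_j\bW_j$ is $(1+z_\tau+o(1))\,\sigma^2/(2\epsilon)$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $q_j=\rho_jd_j$. By \eqref{airy}, $F(q)\ge F_{\{i\}}(q)=\epsilon\,(d_i^{\min}/d_i)^2$. By Lemma \ref{Flem}(c), this is an asymptotic equality when $d_i$ is of order $\epsilon^{-1/2}$ and the other entries are of order $1/\epsilon$. Both claims now follow from Theorem \ref{T1}, because $\Psi$ decreases continuously and strictly from $\infty$ to $1$.
\end{proof}

In an M/G/1 queue, the top priority class has bounded delay at all loads. Part (a) shows that no scheduler can offer this in the Rayleigh uplink while the other delays stay finite.

Part (b) shows why WAC depends on the total workload. By Lemma \ref{Psi}, $z_\tau=\Theta(\tau^{-1/2})$ as $\tau\to0$. Spending the waste at the same rate at all positive workloads corresponds to replacing $\Psi(z)^2$ by $1+1/z$, which would require $z=\Theta(\tau^{-1})$.

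For statistically identical SUs, the costs of several guarantees nearly add.

\begin{cor}\label{C2}
Consider the Rayleigh uplink with identically distributed SUs and equal $w_i$. If $S$ has $k$ elements, where $1\le k<N$, and $q_i=\rho_id_i$, then
\[
\Big(1-\frac1N\Big)\sum_{i\in S}\Big(\frac{d_i^{\min}}{d_i}\Big)^2\le\frac{F_S(q)}{\epsilon}\le\Big(1+\frac1{N-k}\Big)\sum_{i\in S}\Big(\frac{d_i^{\min}}{d_i}\Big)^2 .
\]
\end{cor}
\begin{proof}
By symmetry, $H=\frac{N}{N-1}H_{11}(I-\frac1N\one\one^T)$. Hence $\chi_S\le\frac N{N-1}$ and $H_S^{-1}=\frac{N-1}{NH_{11}}(I+\frac1{N-k}\one\one^T)$. The off-diagonal entries of $\Sigma$ equal $-1/N^2$, and $\sigma^2\ge0$ gives $\Sigma_{11}\ge(N-1)/N^2$. Each column of $\Sigma_S$ therefore has sum in $[0,\Sigma_{11}]$ and squared Euclidean norm at most $\frac N{N-1}\Sigma_{11}^2$. Substitute these bounds in \eqref{airy}.
\end{proof}

\section{Conclusion}\label{Conc}

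For a fixed number of users near a smooth, positively curved point of the capacity boundary, inequality \eqref{law} describes all achievable average delays up to a factor $1+o(1)$. This includes the Rayleigh uplink with an instantaneous interference constraint. The network enters only through the shares $\rho$, the Hessian $H$ and the covariance $\Sigma$.

The result is asymptotic, and we give no rate of convergence. It assumes that the fading is independent across slots, and it does not cover finite rate tables, whose capacity regions are polyhedral. The algorithm requires the channel statistics, and we do not claim that a nearly optimal drift $\beta$ can be computed in time polynomial in $N$.

\appendices
\section{Proofs of Lemmas \ref{Ray}--\ref{Flem}}\label{AppA}

\subsection{Proof of Lemma \ref{Ray}}

The bound $R_i\le T_{\rm s}B_{\rm w}P_{\max}\gamma_i$ gives the exponential moment. The other conditions can be checked in workload units.

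Given $P_i$, the variable $P_i\gamma_i$ is exponential with mean at most $P_{\max}\bar\gamma_i$. Its density $\tilde f_i$ is thus positive and continuous on $(0,\infty)$, and $te^{-t}\le e^{-t/2}$ gives $a\tilde f_i(a)\le\exp(-a/(2P_{\max}\bar\gamma_i))$. At $x=w_iT_{\rm s}B_{\rm w}\log(1+a)$ we have $xf_i(x)=(1+a)\log(1+a)\tilde f_i(a)$. So $xf_i(x)$ is bounded, positive and continuous.

Ties have probability zero, and therefore
\[
\partial_i\Phi(y)=\int_0^\infty xf_i(x)\prod_{k\ne i}G_k(y_ix/y_k)\,dx>0 .
\]
Because each $xf_k(x)$ is bounded, dominated convergence shows that this expression is continuously differentiable, and it gives $H_{ij}$ in \eqref{Hij}. The rows of $H$ sum to zero. Hence $H$ is the Laplacian of a complete graph with positive weights, and it has rank $N-1$. Finally, $\mu_i^{\one}\mu_j^{\one}=0$ for $i\ne j$, which gives $\Sigma_{ij}$.\hfill$\square$

\subsection{Proof of Lemma \ref{Psi}}

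The function $(p,\zeta)\mapsto p^{3/2}\zeta^{-1/2}$ is convex, and $p$ and $\zeta$ are linear in $U$. So $\Psi$ is convex, and it is clearly nonincreasing.

For $0<a<1$, take $p(v)=(1-a)e^{-(1-a)v}$ and $U=(1-a)\delta_0+ap(v)\,dv$. This $p$ is indeed the density of $Z+\xi$. We have $\E Z=a/(1-a)$ and $J(U)^2=1/a$. Thus $\Psi(z)^2\le1+1/z$, and $\Psi$ is finite and continuous on $(0,\infty)$. For any $U$ with finite mean and $J(U)<\infty$, H\"older's inequality gives
\[
\Gamma(4/3)\le\int v^{1/3}p\,dv\le J(U)^{2/3}\Big(\int v\zeta\,dv\Big)^{1/3}.
\]
This proves $\Psi(z)^2\ge\Gamma(4/3)^3/z$.

For $a>0$ and $0\le\psi\le\frac12$, minimization over $a$ and Taylor's theorem give
\[
a^{-1/2}+\tfrac12(1-\psi)a\ge\tfrac32(1-\psi)^{1/3}\ge\tfrac32-\tfrac12\psi-\psi^2 .
\]
Put $a=\zeta/p$ and $\psi(v)=\tau e^{-v/(1+z)}$ with $0<\tau\le\frac12$. Multiply by $p$ and integrate. If $\E Z\le z$, we obtain
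\[
J(U)\ge1+\tfrac12\E[\psi(Z)-\psi(Z+\xi)]-\tau^2\ge1+\frac{\tau}{2e(2+z)}-\tau^2 .
\]
The choice $\tau=1/(4e(2+z))$ gives $\Psi(z)\ge1+(4e(2+z))^{-2}$.

For $z\ge7$, let $p$ be the Gamma density with shape $4$ and scale $\ell=(1+z)/4\ge2$. Then $\zeta=p+p'$ is a probability density with mean $z$, and $p$ is the corresponding density of $Z+\xi$. Under $p$, the variable $a=p'/p=3/v-1/\ell$ is at least $-\frac12$, has mean zero and has second moment $1/(2\ell^2)$. Since $(1+a)^{-1/2}\le1-a/2+3a^2$ for $a\ge-\frac12$, we get $\Psi(z)\le1+24/(1+z)^2$.

Finally, a convex function that exceeds $1$ and tends to $1$ is strictly decreasing.\hfill$\square$

\subsection{Proof of Lemma \ref{Flem}}

By a cutoff argument, \eqref{pair} extends to smooth $\phi$ that are bounded together with their first two derivatives. If $S_1\subset S$, it follows that the $S_1$-coordinates of a pair for $S$ form a pair for $S_1$. This projection does not increase the cost, because
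\begin{equation}\label{leg}
\tfrac12b^TH_S^{-1}b=\max_{\vartheta\in\mathbb R^S}\big(-\vartheta\cdot b-\tfrac12\vartheta^TH_S\vartheta\big).
\end{equation}

\emph{Part (a).} Let $(Y,B)$ be a pair with $\E Y\le x_S$. Let $m$ be the law of $Y_i$, and put $j(da)=\E[B_i\mid Y_i=a]\,m(da)$. The projected equation says that $\frac12\Sigma_{ii}m'-j$ is a constant distribution on $\mathbb R$. It vanishes on $(-\infty,0)$, so it is zero.

Thus $m'$ is a finite measure, and $m$ has a density. Then $j$ also has a density, so the density of $m$ is absolutely continuous on $\mathbb R$ and vanishes at $0$. In particular $x_i>0$. By Jensen's inequality, the Fisher information $I=\int m'^2/m$ is at most $4\E B_i^2/\Sigma_{ii}^2$.

The lowest Dirichlet eigenvalue of $-d^2/da^2+t^3a$ on $(0,\infty)$ is $|a_1|t^2$, with eigenfunction $\operatorname{Ai}(ta+a_1)$. The Rayleigh quotient of $\sqrt m$ gives $I/4+t^3x_i\ge|a_1|t^2$. Taking $t=2|a_1|/(3x_i)$ yields $I\ge8\cAi/x_i^2$. Together with $H_S^{-1}\succeq\chi_S^{-1}\diag(1/H_{ii})$, this proves the lower bound.

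For this $t$, let $m_i(a)$ be the density proportional to $\operatorname{Ai}(ta+a_1)^2$ on $(0,\infty)$. Its Rayleigh quotient is minimal under dilations, so the derivative term is one third of the eigenvalue and the linear term is two thirds. Hence $m_i$ has mean $x_i$ and Fisher information $8\cAi/x_i^2$.

Let $Y$ have density $m=\prod_im_i$, and put $B=\frac12\Sigma_S\nabla\log m(Y)$. Integration by parts gives \eqref{pair}. The coordinates of $\nabla\log m(Y)$ are independent and centered, so the cost equals the upper bound in \eqref{airy}.

\emph{Part (b).} Monotonicity is clear. If $(Y,B)$ is a pair, so is $(aY,B/a)$ for $a>0$, which gives homogeneity. Mixtures of pairs are pairs, so $F_S$ is convex. Thus $F_S^{-1/2}$ is positive, quasi-concave and homogeneous of degree one, and hence concave. In particular, it is continuous.

\emph{Truncation.} Part (c) and Appendix \ref{AppC} use the following construction. Given a pair $(Y,B)$ and $\delta>0$, we build a pair $(Y',B')$ such that $Y'$ lies in a compact subset of $(0,\infty)^S$, $\E Y'\le\E Y+\delta\one$, and the cost increases by at most $\delta$.

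Let $\pi$ be a probability density that is the square of a function in $C_c^\infty((0,\delta)^S)$. Let $\Xi\sim\pi$ be independent of $(Y,B)$. Then $\nabla\log\pi(\Xi)$ is square integrable. For every matrix $\Lambda$ and point $a$, integration by parts gives
\begin{equation}\label{ibp}
\E\Big[\big(\Lambda\nabla\log\pi(\Xi)\big)\cdot\nabla\phi(a+\Xi)+\tr\big(\Lambda\nabla^2\phi(a+\Xi)\big)\Big]=0 .
\end{equation}
Take a smooth $f:\mathbb R\to\mathbb R$ with $f(a)=a$ on $[0,1]$, with $0\le f'\le1$, and with $f'$ compactly supported. Apply $f_L(a)=Lf(a/L)$ coordinatewise, and put $G=\diag(f_L'(Y_i))$. Define
\[
Y'=f_L(Y)+\Xi,\qquad B'=GB+\tfrac12\big(\Sigma_{ii}f_L''(Y_i)\big)_{i\in S}+\tfrac12(\Sigma_S-G\Sigma_SG)\nabla\log\pi(\Xi).
\]
Apply \eqref{pair} to $\phi(f_L(\cdot)+\Xi)$, conditionally on $\Xi$. Apply \eqref{ibp} with $\Lambda=\frac12(\Sigma_S-G\Sigma_SG)$, conditionally on $Y$. The sum of the two identities is \eqref{pair} for $(Y',B')$. By dominated convergence, $B'\to B$ in $L^2$ as $L\to\infty$, so a large $L$ gives the required pair.

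The formulas also show that the density $m$ of $Y'$ and the flux $j(a)=\E[B'\mid Y'=a]\,m(a)$ are sums of convolutions of compactly supported measures with $\pi$ or its derivatives. Both are therefore smooth, with compact support in $(0,\infty)^S$.

\emph{Part (c).} Put $S_1=S\cap S_0$. Projection and continuity give $\liminf F_S(x^{(k)})\ge F_{S_1}(x)$. For the reverse inequality, the case $S_1=\emptyset$ follows from \eqref{airy}, and the case $S_1=S$ from continuity. In the remaining case, by truncation and continuity, it suffices to extend a pair $(Y,B)$ for $S_1$ with bounded $Y$ to a pair for $S$ that has the same $Y$ on $S_1$ and almost the same cost.

Let $\Pi=H_{S,S_1}H_{S_1}^{-1}$, where $H_{S,S_1}$ is the $S\times S_1$ block of $H$. The $S_1$-rows of $\Pi$ form the identity, and $\Pi^TH_S^{-1}\Pi=H_{S_1}^{-1}$. The matrix $\Sigma_S-\Pi\Sigma_{S_1}\Pi^T$ has a zero $S_1\times S_1$ block. It is therefore the symmetric part of a matrix $\Lambda$ whose $S_1$-columns vanish.

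Let $\Xi$ be independent of $(Y,B)$, with a density $\pi$ of the above kind on $(1,2)^{S\setminus S_1}$. Pad $\Xi$ and $\nabla\log\pi(\Xi)$ with zeros on $S_1$, and put
\[
Y'=\Pi Y+L\,\Xi,\qquad B'=\Pi B+\frac1{2L}\Lambda\nabla\log\pi(\Xi).
\]
As before, \eqref{pair} for $(Y,B)$ and integration by parts in $\Xi$ give \eqref{pair} for $(Y',B')$. For large $L$ we have $Y'\ge0$, and the cost tends to that of $(Y,B)$. This proves the first limit. The second follows by maximizing over $S$, since $F_{S\cap S_0}\le F_{S_0}$.\hfill$\square$

\section{Proof of Theorem \ref{T1}(i)}\label{AppB}

Consider a sequence $\epsilon\to0$ and, for each $\epsilon$, a policy with finite delays. Since $\E V(t)\ge\E V(T)-(T-t)$ for $t\le T$, finite delays imply $\E V(T)=O(\sqrt T)$ for fixed $\epsilon$. So all sufficiently large $T$ satisfy
\begin{equation}\label{hor}
T\ge\epsilon^{-3},\qquad \E V(T)\le\epsilon^2T .
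\end{equation}
For each $\epsilon$, fix such a horizon and observe the system at an independent uniform time $t\in\{0,\dots,T-1\}$. Let $\sF$ be generated by $t$ and the history before $\sR(t)$ is revealed, and let $\Delta$ denote the increment over slot $t$. By telescoping, $\E\Delta f=O(1/T)$ for every bounded function $f$ of the queues.

For a possibly empty $S\subsetneq\sN$, put
\[
v_\epsilon=\frac{2\epsilon V}{\sigma^2},\qquad Y_\epsilon=\sqrt\epsilon X_S,\qquad B_\epsilon=\frac{\E[\Delta X_S\mid\sF]}{\sqrt\epsilon},\qquad \omega_\epsilon=\frac{\E[\Omega\mid\sF]}{\epsilon},
\]
and let $U_\epsilon$ be the measure $\E[\omega_\epsilon;\,v_\epsilon\in\cdot\,]$.

\begin{lma}\label{Lim}
Suppose $\E|Y_\epsilon|$ is bounded. Along a subsequence, $(v_\epsilon,Y_\epsilon,B_\epsilon,\omega_\epsilon)$ converges in law to some $(v,Y,B,\omega)$ with $v\in[0,\infty]$, and the following hold.
\begin{enumerate}
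\item[(a)] $(Y,B)$ is a stationary pair, $\omega\ge\frac12B^TH_S^{-1}B$, and $\E\omega\le1$.
\item[(b)] If $\E v_\epsilon$ is bounded, then $(Y,B)$ is almost surely a stationary pair conditionally on $v$. Moreover, $U_\epsilon$ converges vaguely to the law $U$ of some $Z\ge0$, and $v$ has the law of $Z+\xi$. Its density $p$ satisfies $p'+p=U$ in the sense of distributions on $\mathbb R$, and $U(dv)\ge\E[\omega\mid v]\,p(v)\,dv$.
\end{enumerate}
For $S=\emptyset$, the statements about $(Y,B)$ are omitted.
\end{lma}

\begin{proof}
\emph{Waste and drift.} By \eqref{work} and \eqref{hor}, $\E\omega_\epsilon\to1$. Fix $\vartheta\in\mathbb R^S$, pad it with zeros, and put $y=\one+\sqrt\epsilon\vartheta$. Since $D\in\sR(t)$,
\[
y\cdot\E[D\mid\sF]\le\Phi(y)=1+\sqrt\epsilon\,\vartheta\cdot\rho+\tfrac\epsilon2\vartheta^TH_S\vartheta+o(\epsilon).
\]
Here $\E[\,|D|\mid\sF]=1-\epsilon\omega_\epsilon$ and $\E[D_S\mid\sF]=(1-\epsilon)\rho_S-\sqrt\epsilon B_\epsilon$. Therefore
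\begin{equation}\label{curv}
\omega_\epsilon\ge-\vartheta\cdot B_\epsilon-\tfrac12\vartheta^TH_S\vartheta-o(1),
\end{equation}
with a deterministic error term.

Taking $\vartheta=\pm ae_i$ shows that $\limsup\E(|B_{\epsilon,i}|-aH_{ii})^+\le1/a$ for every $a>0$. Hence $B_\epsilon$ is uniformly integrable, and a convergent subsequence exists. Pass to the limit in \eqref{curv} for countably many $\vartheta$ and use \eqref{leg}. This gives $\omega\ge\frac12B^TH_S^{-1}B$. Fatou's lemma gives $\E\omega\le1$ and $\E|Y|<\infty$.

\emph{Noise.} Fix $a>0$. By compactness and uniqueness of $\mu^{\one}$, the gap
\[
\inf\{M-|\mu|:\ \mu\in\sR(t),\ |\mu-\mu^{\one}|\ge a\}
\]
is almost surely positive, and its law does not depend on $\epsilon$. If $|D-\mu^{\one}|\ge a$, then $\Omega$ is at least this gap. Since $\E\Omega\to0$, we get $D-\mu^{\one}\to0$ in probability. The convergence also holds in $L^2$, because $|D-\mu^{\one}|\le2M$. As $A-\mu^{\one}$ is independent of $\sF$,
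\begin{equation}\label{cov}
\E[\Delta X\Delta X^T\mid\sF]\to\Sigma\quad\text{in }L^1 .
\end{equation}
Also, $|\Delta X|\le|A|+M$ has bounded moments of every order.

\emph{Fast scale.} Let $\phi\in C_c^\infty(\mathbb R^S)$, and let either $\psi\equiv1$ or $\psi\in C_c^\infty(\mathbb R)$. Expand $\E\Delta[\psi(v_\epsilon)\phi(Y_\epsilon)]=O(\epsilon^3)$ to second order. The terms containing derivatives of $\psi$, and the remainder, are $O(\epsilon^{3/2})$. For the first-order term in $\psi$, this uses $\E[\Delta V\mid\sF]=\epsilon(\omega_\epsilon-1)$. Divide by $\epsilon$, and use \eqref{cov} and uniform integrability, to obtain
\[
\E\Big[\psi(v)\Big(B\cdot\nabla\phi(Y)+\tfrac12\tr(\Sigma_S\nabla^2\phi(Y))\Big)\Big]=0 .
\]
The choice $\psi\equiv1$ proves (a). If $\E v_\epsilon$ is bounded, then $v$ is finite. Varying $\psi$, and letting $\phi$ range over a countable $C^2$-dense family, proves the conditional statement in (b).

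\emph{Slow scale.} Pass to a further subsequence along which $U_\epsilon$ has a vague limit $U$. For $\psi\in C_c^\infty(\mathbb R)$, Taylor's theorem and \eqref{cov} give
\[
O(\epsilon^3)=\E\Delta\psi(v_\epsilon)=\frac{2\epsilon^2}{\sigma^2}\Big(\E\big[(\omega_\epsilon-1)\psi'(v_\epsilon)+\psi''(v_\epsilon)\big]+o(1)\Big).
\]
So the law $\nu$ of $v$ satisfies $(\nu'+\nu-U)'=0$ on $\mathbb R$. Both measures vanish on $(-\infty,0)$, and hence $\nu'+\nu=U$. It follows that $\nu$ is the convolution of $U$ with the unit exponential law. In particular, $U$ has mass one. The last inequality in (b) follows from Fatou's lemma applied to $\omega_\epsilon\psi(v_\epsilon)$ with $\psi\ge0$.
\end{proof}

Suppose now that (i) fails for some $\eta$. Then there are $\epsilon\to0$ and achievable vectors $d$ with $(1+\eta)d\notin\sD$. Put $q_i=\rho_id_i$. Along a subsequence,
\begin{equation}\label{subs}
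\sqrt\epsilon\,q\to x\in[0,\infty]^N,\qquad \frac{2\epsilon|q|}{\sigma^2}-1\to z\in[-1,\infty].
\end{equation}
Since $\bar X\le(1-\epsilon)q$, we can choose horizons that satisfy \eqref{hor} and give $\E X\le q$.

If $z<\infty$, Lemma \ref{Lim}(b) with $S=\emptyset$ gives $1+z\ge\E v\ge1$. So $z\ge0$ in all cases, and $S=\{i:x_i<\infty\}$ is not all of $\sN$. If $S=\emptyset$, then $F(q)/\epsilon\to0$, while the argument of $\Psi$ for $(1+\eta)d$ has limit at least $\eta$. Then $(1+\eta)d\in\sD$ eventually, a contradiction.

Otherwise, apply Lemma \ref{Lim} with this $S$. Part (a) and $\E Y\le x_S$ give $F_S(x)\le1$. Hence $x>0$, and $F(q)/\epsilon\to F_S(x)$ by Lemma \ref{Flem}. With $\Psi(\infty)=1$, we claim that
\begin{equation}\label{key}
F_S(x)\,\Psi(z)^2\le1 .
\end{equation}
This has just been shown for $z=\infty$. For $z<\infty$, put $\bar\omega(v)=\E[\omega\mid v]$. Part (b) gives $F_S(\E[Y\mid v])\le\bar\omega(v)$ and $\zeta\ge\bar\omega p$. It also gives $\E Z=\E v-1\le z$. By Lemma \ref{Flem}(b) and Jensen's inequality,
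\[
F_S(x)^{-1/2}\ge\E\big[F_S(\E[Y\mid v])^{-1/2}\big]\ge\int p\,\bar\omega^{-1/2}\,dv\ge J(U)\ge\Psi(z).
\]
This proves \eqref{key}.

For the vector $(1+\eta)d$, the left side of \eqref{law} divided by $\epsilon$ thus has upper limit at most $(1+\eta)^{-2}$. So $(1+\eta)d\in\sD$ eventually, which is again a contradiction.\hfill$\square$

\section{Proof of Theorem \ref{T1}(ii)}\label{AppC}

\subsection{Choice of the Drift and the Profile}

Fix $n$ and $S=\sN\setminus\{n\}$. We use the following standard results on stationary Fokker--Planck equations \cite[Chs.\ 1, 2 and 4]{BKRS}. They are stated there on Euclidean space and transfer to $O$ through the coordinates $\log x_i$.

\begin{fact}\label{FP}
Let $\mathcal L=\beta\cdot\nabla+\frac12\tr(\Sigma_S\nabla^2)$, with $\beta$ smooth on $O$ and $\Sigma_S$ positive definite. Suppose $\mathcal Lf_1\le C-f_2$ for a constant $C$ and smooth functions $f_1,f_2\ge0$ whose sublevel sets are compact in $O$. Then exactly one probability measure $m$ on $O$ satisfies $\int\mathcal L\phi\,dm=0$ for all $\phi\in C_c^\infty(O)$. It has a smooth positive density, and $\int f_2\,dm<\infty$.
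\end{fact}

We have $2K-3\Sigma_{ii}\ge2$. So Fact \ref{FP} applies to every regular drift, with $f_1=\sum_i(x_i^2+x_i^{-2})$ and $f_2=\sum_i(x_i+x_i^{-4})$. This defines $m_\beta$ and shows that $\bar x_\beta$ and $c_\beta$ are finite.

For a profile $u$, let $p_u$ be the probability density on $[0,\infty)$ proportional to $\exp\int_0^v(u-1)$.

\begin{lma}\label{App}
Let $x\in O$, $z>0$ and $\delta>0$.
\begin{enumerate}
\item[(a)] Some regular drift has $\bar x_\beta\le x+\delta\one$ and $c_\beta\le F_S(x)+\delta$.
\item[(b)] For each $u_0\in(0,1)$, some profile has $\int vp_u\le1+z+\delta$ and $\int p_uu^{-1/2}\le\Psi(z)+\delta$.
\end{enumerate}
\end{lma}
\begin{proof}
(a) Apply the truncation of Appendix \ref{AppA} to a nearly optimal pair. Let $m$ and $j$ be the resulting density and flux. By Jensen's inequality, $\frac12\int j^TH_S^{-1}j/m$ is at most the cost of the truncated pair. Let $m_0$ be the stationary density for $\beta^0=(K/x_i-1)_{i\in S}$. For small $a>0$, put
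\[
\tilde m=(1-a)m+am_0,\qquad \beta=\frac{(1-a)j+a\beta^0m_0}{\tilde m}.
\]
Then $\beta$ is regular and $\tilde m$ solves its stationary equation, so $\tilde m=m_\beta$. The mean is linear in the density, and the cost is jointly convex in the density and the flux. The claim follows for small $a$.

(b) Take a nearly optimal $U$ and convolve it with a smooth density supported in a short interval to the right of $0$. By Jensen's inequality, $J$ does not increase. Next mix in a small multiple of $\frac12\delta_0+\frac14e^{-v/2}dv$, which has mean $1$ and $J=\sqrt2$. These steps increase the mean and $J$ by arbitrarily little.

Now $\zeta$ and $p$ are continuous and positive on $[0,\infty)$, and $p'=\zeta-p$ on $(0,\infty)$. With $u=\zeta/p$, we have $p=p_u$, $J=\int pu^{-1/2}$ and $\int vp=1+\E Z$.

Replace $u$ by $u_0$ on $[L,\infty)$. Before normalization, this replaces the tail of $p$ by $p(L)e^{-(1-u_0)(v-L)}$. Since $p$ has finite mean, $Lp(L)\to0$ along some sequence $L\to\infty$, and both integrals converge to their original values along it. Finally, replace the jump at $L$ by a steep linear piece. By dominated convergence, this changes the integrals by arbitrarily little.
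\end{proof}

\subsection{Performance of WAC}

\begin{lma}\label{Perf}
For every regular drift $\beta$ there are $\kappa\ge1$ and $u_0\in(0,1)$ with the following property. For every profile $u$, WAC is well defined for small $\epsilon$, and as $\epsilon\to0$,
\[
\sqrt\epsilon\,\bar X_S\to\sqrt{c_\beta}\;\bar x_\beta\int p_uu^{-1/2}\,dv,\qquad \frac{2\epsilon}{\sigma^2}\bar X_n\to\int vp_u\,dv .
\]
\end{lma}

\begin{proof}
Put $\hat X_i=X_i+\kappa$ for $i\in S$. Regularity of $\beta$ gives
\begin{equation}\label{bb}
|b_i-K/\hat X_i|\le C_1s .
\end{equation}
The numbered constants depend on neither $u$ nor $\epsilon$. The constants $c,C>0$ may depend on $u$, but not on $\epsilon$ or the horizon. For example, $c\sqrt\epsilon\le s\le C\sqrt\epsilon$.

Since $H_S$ is invertible, the inverse function theorem solves Step 3 of the algorithm whenever $b'=b+\epsilon\rho_S$ lies in a fixed ball around $0$. It gives $y_S-\one=-H_S^{-1}b'+o(|b'|)$. Fix $\kappa$ large. By \eqref{bb}, $b'$ then lies in this ball in every state once $\epsilon$ is small. As in Appendix \ref{AppB}, we observe the system at a uniform time in a horizon $T\ge\epsilon^{-3}$.

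\emph{1) The confined queues stay away from zero.} Let $f(a)=a^{-2}$ or $f(a)=-\log a$. In both cases $f'<0$ and $af''(a)\le3|f'(a)|$. Since $\hat X_i-D_i\ge1$ and $D_i\le M$, we have $\hat X_i-D_i\ge\hat X_i/(1+M)$. So $f''\le(1+M)^4f''(\hat X_i)$ between the current and the next value of $\hat X_i$. Also $\E[\Delta\hat X_i\mid\sF]\ge b_i$. Taylor's theorem, \eqref{bb} and the definition of $K$ give
\[
\E[\Delta f(\hat X_i)\mid\sF]\le-|f'(\hat X_i)|\big(1/\hat X_i-C_1s\big).
\]
For $f(a)=a^{-2}$, the right side is at most $-\hat X_i^{-4}+C\epsilon^2$, and telescoping yields
\begin{equation}\label{inv}
\E\hat X_i^{-4}\le C\epsilon^2 .
\end{equation}
For $f(a)=-\log a$, we obtain
\begin{equation}\label{logd}
\E[\Delta\log\hat X_i\mid\sF]\ge\tfrac12\hat X_i^{-2}-\tfrac12C_1^2s^2 .
\end{equation}

\emph{2) The confined queues stay short.} There is a level $\ell=O(\epsilon^{-1/2})$ such that $b_i\le-c\sqrt\epsilon$ whenever $X_i>\ell$. Put $E_i=(X_i-\ell)^+$. The next value of $X_i$ is $\max(X_i-\mu_i^y+A_i,\,A_i)$, and $\E[A_i-\mu_i^y\mid\sF]=b_i$. Hence
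\[
\E[\Delta(E_i^5)\mid\sF]\le-c\sqrt\epsilon\,E_i^4+C(E_i^3+1).
\]
All moments are finite at a finite horizon, and $\E\Delta(E_i^5)\ge0$ by telescoping. H\"older's inequality now gives
\begin{equation}\label{four}
\E|X_S|^4\le C\epsilon^{-2}.
\end{equation}

\emph{3) The waste.} Write $\Omega=(M-|\mu^y|)+\sum_{i\in\sN}(\mu_i^y-X_i)^+$. Since $\Phi(y)=y\cdot\nabla\Phi(y)$, the first term has conditional mean
\begin{equation}\label{breg}
\Phi(\one)-\Phi(y)-\nabla\Phi(y)\cdot(\one-y)=\tfrac12b'^TH_S^{-1}b'+o(|b'|^2).
\end{equation}
Put $\iota_i=\E[(\mu_i^y-X_i)^+\mid\sF]$. The exponential tail of $M$ gives $\iota_i\le C_0(1+X_i)^{-4}$ for all $i\in\sN$. Together with \eqref{bb} and \eqref{breg}, this shows that
\begin{equation}\label{wb}
0\le\E[\Omega\mid\sF]-\iota_n\le C_2\Big(\sum_{i\in S}\hat X_i^{-2}+s^2+\epsilon^2\Big).
\end{equation}
Since $V\le(1+X_n)(1+|X_S|)$, \eqref{four} also gives
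\begin{equation}\label{idle}
\E[V^2\iota_n]\le C\epsilon^{-1},\qquad \E[V^4\iota_n]\le C\epsilon^{-2}.
\end{equation}

\emph{4) The workload.} Put $\tilde V=V-2C_2\sum_{i\in S}\log\hat X_i$. Then $\tilde V\le V\le2\tilde V+C$ and $|\Delta\tilde V|\le C(|A|+M)$. By \eqref{work}, \eqref{logd} and \eqref{wb},
\[
\E[\Delta\tilde V\mid\sF]\le-\epsilon+C_3s^2+C_2\epsilon^2+\iota_n,\qquad C_3=C_2(1+NC_1^2).
\]
Choose $u_0=\min(\frac12,c_\beta/(4C_3))$. For small $\epsilon$, there is then a level $\ell'=O(1/\epsilon)$ such that this drift is at most $-\epsilon/2+\iota_n$ whenever $\tilde V>\ell'$. With $E_0=(\tilde V-\ell')^+$, Taylor's theorem gives
\[
\E[\Delta(E_0^3)\mid\sF]\le3E_0^2(-\epsilon/2+\iota_n)+C(E_0+1).
\]
Telescoping and \eqref{idle} yield $\epsilon\E E_0^2\le C(\E E_0+1/\epsilon)$. Therefore
\begin{equation}\label{two}
\E V^2\le C\epsilon^{-2}.
\end{equation}
In particular, all delays are finite.

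\emph{5) The limit.} Take any sequence $\epsilon\to0$ and any horizons satisfying \eqref{hor}. Both parts of Lemma \ref{Lim} apply. By \eqref{inv}, $Y\in O$ almost surely, and $\E\iota_i=O(\epsilon^2)$ for $i\in S$. Since $\sqrt\epsilon B_{\epsilon,i}=b_i+\iota_i$, continuity of $\beta$ and $u$ gives
\[
B=a\,\beta(aY),\qquad a=\sqrt{u(v)/c_\beta}.
\]
Conditionally on $v$, the pair $(aY,B/a)=(aY,\beta(aY))$ is stationary. By the uniqueness in Fact \ref{FP}, $aY$ has conditional density $m_\beta$. Consequently,
\begin{equation}\label{cond}
\E[Y\mid v]=\sqrt{c_\beta}\,\bar x_\beta\,u(v)^{-1/2},\qquad \E\big[\tfrac12B^TH_S^{-1}B\mid v\big]=u(v).
\end{equation}

By \eqref{inv} and \eqref{wb}, the variable $\omega_\epsilon-\iota_n/\epsilon$ is bounded in $L^2$. By \eqref{breg}, it differs from $\frac12B_\epsilon^TH_S^{-1}B_\epsilon$ by a term that vanishes in probability. By \eqref{idle}, $\E[v_\epsilon^4\iota_n/\epsilon]=O(\epsilon)$, so $\iota_n$ contributes to $U$ only at $v=0$. It follows that $U(dv)=u(v)p(v)\,dv$ on $(0,\infty)$. The equation $p'+p=U$ now gives $p'=(u-1)p$ there, and hence $p=p_u$.

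By \eqref{four} and \eqref{two}, the means of $Y_\epsilon$ and $v_\epsilon$ converge to those of $Y$ and $v$, and $\epsilon\E(V-X_n)\to0$. The limits are determined by \eqref{cond} and $p=p_u$, so they depend on neither the subsequence nor the horizons. For each SU, choose horizons at which its mean backlog is within $1$ of $\bar X_i$. This proves the lemma.
\end{proof}

Lemmas \ref{App} and \ref{Perf}, with the continuity of $\Psi$, have the following consequence. If $x'\in O$ and $z'\in(0,\infty)$ satisfy $F_S(x')\Psi(z')^2<1$, then some instance of WAC has, for all small $\epsilon$,
\begin{equation}\label{ach}
\bar X_i\le\frac{x_i'}{\sqrt\epsilon}\quad(i\ne n),\qquad \bar X_n\le\frac{(1+z')\sigma^2}{2\epsilon}.
\end{equation}

\subsection{Completion of the Proof}

Suppose (ii) fails for some $\eta$, along a sequence $\epsilon\to0$ with $d\in\sD$. Put $q_i=\rho_id_i$. Pass to a subsequence along which \eqref{subs} holds and $q/|q|$ converges to a probability vector $\alpha$.

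By \eqref{law}, $z\ge0$, so $S_0=\{i:x_i<\infty\}$ contains no $n$ with $\alpha_n>0$. Also $F(\sqrt\epsilon q)\le1$, so $x>0$ by \eqref{airy}. If $S_0\ne\emptyset$, Lemmas \ref{Psi} and \ref{Flem}(c) give $z>0$ and $F_{S_0}(x)\Psi(z)^2\le1$. If $S_0=\emptyset$, then $F_{S_0}=0$. In either case there is a $z'\in(0,\infty)$ with
\[
1+z'<(1+\eta)(1+z),\qquad F_{S_0}(x)\,\Psi(z')^2<(1+\eta/2)^2 .
\]

For each $n$ with $\alpha_n>0$, let $x'$ equal $(1+\eta/2)x$ on $S_0$. By Lemma \ref{Flem}(c), we can take its other coordinates so large that $F_{\sN\setminus\{n\}}(x')\Psi(z')^2<1$. Run the instance of WAC given by \eqref{ach} with probability $\alpha_n$.

For $i\in S_0$, the resulting policy has $\limsup\bar X_i/q_i\le1+\eta/2$. For $i\notin S_0$, it has
\[
\bar X_i\le\alpha_i\frac{(1+z')\sigma^2}{2\epsilon}+O(\epsilon^{-1/2}).
\]
Since $\sqrt\epsilon\,q_i\to\infty$ for these SUs, $\limsup\bar X_i/q_i\le(1+z')/(1+z)<1+\eta$. Finally, $\bW_i/d_i=\bar X_i/((1-\epsilon)q_i)$. So $\bW\le(1+\eta)d$ for all small $\epsilon$ in the subsequence, a contradiction.\hfill$\square$

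\end{document}
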